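\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]

\newcommand{\xtrue}{x^\natural}
\newcommand{\xhat}{\hat{x}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Etr}{\mathbb{E}_{\mathrm{tr}}}
\newcommand{\Oopt}{\Omega_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}

\title{Learning Data Triage Revisited: The AM--GM Inequality Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Cevher showed that a Fourier sub-sampling pattern learned from training signals is nearly optimal for linear reconstruction, whatever the signal distribution. Their proof controls the empirical errors of all patterns at once, and leaves the main estimate to Hoeffding's inequality. This note gives a complete proof in a few lines. We attach to each poor pattern one product of linear factors, bound it from below by the inequality of arithmetic and geometric means, and apply Markov's inequality. No concentration theorem is quoted, no derivative is taken, and no parameter is optimized. The resulting bound is strictly smaller than the original one.
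\end{abstract}

\section{Introduction}

Learning-based compressive sampling uses $m$ training signals to decide which $n$ of the $p$ Fourier coefficients of a new signal to measure. The main theorem of Li and Cevher \cite[Proposition 4.1]{LC} states that, with probability at least $1-\beta$, the learned pattern has an expected normalized reconstruction error within
\begin{equation}
\sqrt{\frac{2}{m}\left[\log\binom{p}{n}+\log\frac{2}{\beta}\right]} \label{eq_LC}
\end{equation}
of that of the best pattern.

The usual proof establishes more than is needed, in two respects:
\begin{enumerate}
\item It shows that the error of every pattern is \emph{estimated accurately}. We only need a poor pattern to be unlikely to beat the best one.
\item It rests on a tail bound for an \emph{arbitrary threshold}. When two patterns are compared, the difference of their scores lies in $[-1,1]$, and the only threshold that matters is the midpoint $0$.
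\end{enumerate}
The first point is well known. The second is the one we exploit, since at the midpoint the analytic part of Hoeffding's proof can be dispensed with. This note offers the following:
\begin{enumerate}
\item A self-contained proof of (\ref{eq_LC}), under the original assumptions, from Markov's inequality and the weighted inequality of arithmetic and geometric means (AM--GM) for two numbers.
\item From the same lines, a bound that is always smaller than both (\ref{eq_LC}) and the trivial bound $1$.
\end{enumerate}

\section{Review of Existing Approaches} \label{sec_review}

The theorem is an instance of the classical guarantee for empirical risk minimization over a finite class with scores in $[0,1]$. Written out in full, its standard proof has four steps:
\begin{enumerate}
\item Split the excess error into three terms, bound it by twice the largest deviation of an empirical score from its mean, and take a union bound over both tails of every pattern.
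\item Apply Markov's inequality to an exponential moment with a free parameter $\lambda$, and bound the exponential function by a chord.
\item Prove Hoeffding's lemma, $\log(1-\mu+\mu e^{\lambda})\le\lambda\mu+\lambda^2/8$ for $\mu\in[0,1]$, by estimating a second derivative and applying Taylor's theorem.
\item Optimize over $\lambda$.
\end{enumerate}
Step 1 is carried out in \cite{LC}, and Steps 2--4 are contained in the appeal to Hoeffding's inequality \cite{Hoeffding}. Related guarantees cover constrained patterns \cite{Baldassarre} and non-linear decoders \cite{Gozcu}. The same route is taken for finite classes in recent work \cite[Theorem 6]{HM}.

The simplest variant that we know shortens Step 1 by comparing each candidate directly with the best one; see \cite[Proposition 1]{BMS} for bandits, and \cite[Section 2.4]{MW} and \cite[Lemma 4]{HRW} for empirical risk minimization. Applying Hoeffding's inequality to the score differences then gives (\ref{eq_LC}), with Steps 2--4 unchanged. We adopt this comparison, replace Step 2 by one explicit product, and drop Steps 3 and 4.

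Our other ingredients are also borrowed. Products of linear factors are the wealth processes of the literature on betting \cite{OP,WR}, and inequality (\ref{eq_AMGM}) below appears in logarithmic form in the work of Orabona and P\'al \cite{OP}. It is Hoeffding's chord bound at one particular value of $\lambda$. A closely related calculation bounds the training error of boosting \cite{SS}. The estimate that we obtain for a single pattern is a special case of the relative entropy form of \cite[Theorem 1]{Hoeffding}, which we do not use. Thus we claim no new concentration inequality; the contribution is the shorter route to the theorem.

\section{Learning the Sub-Sampling Pattern}

We recall the model of \cite{LC}. The unknown signal $\xtrue$ and the training signals $x_1,\ldots,x_m$ are drawn independently from an arbitrary distribution $\mathbb{P}$ on $\mathbb{C}^p\setminus\set{0}$. A \emph{pattern} is a set $\Omega\subset\set{1,\ldots,p}$ of size $n$, so there are $N:=\binom{p}{n}$ patterns. Let $\FF$ be the unitary Fourier matrix, and let $P_\Omega$ restrict a vector to the coordinates in $\Omega$. The linear reconstruction from the measurements $P_\Omega\FF\xtrue$ is
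\[
\xhat_\Omega:=\FF^H P_\Omega^T P_\Omega\FF\xtrue .
\]
As verified in Section \ref{sec_identity}, its error is determined by the fraction of energy captured:
\begin{equation}
\frac{\norm{\xhat_\Omega-\xtrue}_2^2}{\norm{\xtrue}_2^2}=1-f_\Omega(\xtrue),
\qquad
f_\Omega(x):=\frac{\norm{P_\Omega\FF x}_2^2}{\norm{x}_2^2}\in[0,1]. \label{eq_identity}
\end{equation}

We write $\E$ for the expectation over $\xtrue$ alone, and $\Etr$ and $\Pr$ for the expectation and probability over the training signals. Fix a best pattern $\Oopt$, and let $\Omega_m$ be the learned one:
\[
\Oopt\in\arg\max_{\Omega}\ \E\, f_\Omega(\xtrue),
\qquad
\Omega_m\in\arg\max_{\Omega}\ \sum_{i=1}^m f_\Omega(x_i).
\]
Ties may be broken by any measurable rule.

\section{Performance Analysis}

By (\ref{eq_identity}), using $\Omega$ in place of $\Oopt$ raises the expected normalized error by exactly
\[
\Delta(\Omega):=\E\, f_{\Oopt}(\xtrue)-\E\, f_\Omega(\xtrue).
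\]
The theorem of Li and Cevher asserts that $\Delta(\Omega_m)$ is at most (\ref{eq_LC}) with probability at least $1-\beta$. It is therefore contained in the next statement, which is proved in Section \ref{sec_main}.

\begin{prop} \label{prop_main}
Let $\beta\in(0,1)$. With probability at least $1-\beta$,
\[
\Delta(\Omega_m)\le\sqrt{1-(\beta/N)^{2/m}}
\le\sqrt{\frac{2}{m}\left[\log\binom{p}{n}+\log\frac{1}{\beta}\right]}.
\]
\end{prop}

\section{Discussions}

The earlier proofs are also brief if Hoeffding's inequality is taken for granted, but that inequality holds the whole difficulty. Indeed, when $p=2$ and $n=1$, the difference $f_{\set{2}}-f_{\set{1}}$ can have any distribution on $[-1,1]$. The theorem then implies that a sum of $m$ independent copies of any such variable, with mean $-\delta<0$, is positive with probability at most $4e^{-m\delta^2/2}$. Every proof has to supply this tail bound, with this exponent.

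The reason it comes cheaply is the position of the threshold. For a general threshold the natural exponent is a binary relative entropy, and bounding it by a quadratic takes a second-order estimate such as Step 3 of Section \ref{sec_review}. At the midpoint the exponent is just $-\frac12\log(1-\delta^2)$, and the inequality $1-t\le e^{-t}$ already gives the right constant.

The proof uses nothing about $f_\Omega$ beyond its range. It applies unchanged to any family of $N$ admissible patterns, and to any decoder with a performance measure in $[0,1]$, provided that the empirical performance is maximized exactly.

\section{Proofs}

\subsection{Proof of (\ref{eq_identity})} \label{sec_identity}

The vector $\FF(\xtrue-\xhat_\Omega)$ vanishes on $\Omega$ and agrees with $\FF\xtrue$ elsewhere. Since $\FF$ is unitary, $0\le\norm{\xtrue-\xhat_\Omega}_2^2=\norm{\xtrue}_2^2-\norm{P_\Omega\FF\xtrue}_2^2$. \qed

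\subsection{Proof of Proposition \ref{prop_main}} \label{sec_main}

Define $\eps\in(0,1)$ by $(1-\eps^2)^{m/2}=\beta/N$. Fix a pattern $\Omega$ with $\Delta(\Omega)>\eps$, and set
\[
z_i:=f_\Omega(x_i)-f_{\Oopt}(x_i)\in[-1,1],
\qquad
W:=\prod_{i=1}^m(1+\eps z_i)>0 .
\]
By independence, $\Etr W=(1-\eps\Delta(\Omega))^m\le(1-\eps^2)^m$.

The factor $1+\eps z_i$ is the average of $1+\eps$ and $1-\eps$ with weights $\frac{1+z_i}{2}$ and $\frac{1-z_i}{2}$, so AM--GM gives
\begin{equation}
1+\eps z_i\ \ge\ (1+\eps)^{\frac{1+z_i}{2}}(1-\eps)^{\frac{1-z_i}{2}}
=\sqrt{1-\eps^2}\left(\frac{1+\eps}{1-\eps}\right)^{z_i/2}. \label{eq_AMGM}
\end{equation}
If $\Omega_m=\Omega$, then $\sum_i z_i\ge0$, and multiplying (\ref{eq_AMGM}) over $i$ yields $W\ge(1-\eps^2)^{m/2}$. By Markov's inequality,
\[
\Pr\set{\Omega_m=\Omega}\le\frac{(1-\eps^2)^m}{(1-\eps^2)^{m/2}}=\frac{\beta}{N}.
\]
There are at most $N$ such patterns, so $\Pr\set{\Delta(\Omega_m)>\eps}\le\beta$. Finally, $1-e^{-t}\le t$ gives $\eps^2=1-(\beta/N)^{2/m}\le\frac{2}{m}\log\frac{N}{\beta}$. \qed

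\end{document}
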